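\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{parskip}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cM}{\mathcal M}
\newcommand{\cK}{\mathcal K}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\grad}{grad}

\title{Plasticity Ends at Depth Three:\\How Constant-Step SGD Ages Fully Connected Linear Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
A network loses plasticity when training makes it worse at learning new tasks. Fully connected linear networks have been conjectured to be immune at every depth. We show that they are not, and that the threshold lies at depth three.

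We run stochastic gradient descent with a small constant step \(\eta\) for \(t\) steps on one regression task with noisy labels, and then present new tasks. The widths are arbitrary, and the initialization need only allow the first task to be learned. On a long stream of independent random tasks with any fixed budget per task, a sufficiently old network of depth at least three has, on average, the risk of the zero predictor. At depth two, a fixed budget makes the average excess risk arbitrarily small. Both statements hold for every nondegenerate input covariance.

The damage grows with age. At depth at least three and with whitened inputs, there is an open cone of new tasks on which the network does no better than the zero predictor for order \(\eta t\) steps. In high dimension this cone contains about \(16\%\) of all directions. The bound holds for ages from order \(\eta^{-2}\) up to \(\exp(\eta^{-1/3})\). The cause is a finite-step effect: label noise balances the upper layers against one another while making the first layer dominate them.
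\end{abstract}

\tableofcontents

\section{Introduction}

William James defined plasticity as \textit{the possession of a structure weak enough to yield to an influence, but strong enough not to yield all at once} \cite{james}. Neural networks start out with this property and can lose it. After long training, they often fit new targets more slowly than they did at initialization \cite{lyle,dohare}.

This paper asks whether nonlinear activations are needed for that loss. Lewandowski, Schuurmans, and Machado \cite{lew} proved that a single linear layer keeps its plasticity, and stated a corresponding result for deep diagonal networks. Their central claim, supported by experiments, is that general deep linear networks also stay away from parameter configurations that impair trainability. Later work treats the plasticity of linear networks as a fact \cite{fire}.

Configurations that obstruct learning are easy to write down. Balanced linear networks stall on an exactly reversed task \cite{braun}, and gradient descent cannot leave various invariant manifolds \cite{joudaki}. A convincing answer requires more. Ordinary training must bring a wide, fully connected network to such a configuration, and the configuration must obstruct typical tasks. We prove both. Following Lyle et al.\ \cite{lyle}, we measure plasticity by giving a trained network random new tasks with a fixed optimization budget.

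\medskip
\emph{Part I} follows a network that keeps training on a noisy task it has already solved. Its predictions hardly change, but its weights do. They approach an exactly invariant family, in which one path carries the signal and all layers above the first share a common gain. Within this family the noise makes the first layer larger than the others. The approach is exponential in time at a fixed step size, at every depth and width (Proposition~\ref{prop:aging}).

\medskip
\emph{Part II} gives the old network new tasks. From depth three on, the common gain cannot change sign, and it can decay before the large first layer has turned toward the new target. This causes a delay proportional to age on an open set of tasks (Proposition~\ref{prop:delay}) and failure on almost all tasks of a long random stream (Proposition~\ref{prop:stream}). At depth two the gain passes through zero, and neither failure occurs.

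\medskip
Depth, label noise, and a finite step size are therefore enough to destroy plasticity. The results cover initializations from which gradient flow learns every task at a uniform rate forever (Proposition~\ref{prop:young}).

\part{Aging on a Single Task}

\section{The Chain}
\label{sec:chain}

\subsection{Networks and Tasks}

A network of depth \(L\ge2\) has parameters \(\theta=(W_1,\ldots,W_L)\), input dimension \(d\ge2\), one output, and arbitrary hidden widths. It computes \(x\mapsto w\cdot x\), where \(w^\top=W_L\cdots W_1\). We write
\[
A_l=W_l\cdots W_1,\qquad b_l=(W_L\cdots W_{l+1})^\top,\qquad A_0=I,\qquad b_L=1,
\]
so that \(w=A_l^\top b_l\). Matrix norms are Frobenius norms unless marked otherwise.

A \emph{task} is a vector \(v\in\R^d\). Its samples are \((x,\,v\cdot x+\zeta)\). The input \(x\) is bounded, with \(\E xx^\top=\Sigma\succ0\). The noise \(\zeta\) is bounded and independent of \(x\), with mean zero and variance \(\sigma^2>0\). The excess risk is
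\[
\ell_v(w)=\tfrac12(w-v)^\top\Sigma(w-v).
\]
Stochastic gradient descent (SGD) on the squared loss uses a fresh sample at each step:
\begin{equation}
W_l^+=W_l-\eta\,b_l(A_{l-1}g)^\top,\qquad g=\bigl((w-v)\cdot x-\zeta\bigr)x .
\label{eq:sgd}
\end{equation}
With \(J\) the Jacobian of \(\theta\mapsto w\), this reads \(\theta^+=\theta-\eta J^\top g\). Gradient flow is \(\dot\theta=-J^\top\Sigma(w-v)\). The first layer alone gives
\begin{equation}
K:=JJ^\top\succeq|b_1|^2I .
\label{eq:kernel}
\end{equation}

Throughout, we fix a first task \(v\ne0\). By \eqref{eq:kernel}, its solution set \(\cM=\{\theta:w=v\}\) is a smooth manifold. Our only assumption on the initialization is that this task can be learned.

\textbf{Standing assumption.} Gradient flow on \(\ell_v\), started at \(\theta_0\), converges to a point of \(\cM\).

Constants \(c,C>0\) never depend on \(\eta\) or on time. An event has \emph{overwhelming probability} if it fails with probability at most \(\exp(-c/\sqrt\eta)\) for all small \(\eta\).

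\subsection{An Invariant Family}

Call \(\theta\) a \emph{chain} if there are unit vectors \(p_1,\ldots,p_L\), with \(p_L=1\), such that
\begin{equation}
W_1=p_1u^\top,\qquad W_l=y\,p_lp_{l-1}^\top+M_l\quad(2\le l\le L),
\label{eq:chain}
\end{equation}
where \(u\in\R^d\), \(y\in\R\), \(M_lp_{l-1}=0\), and \(M_l^\top p_l=0\). The vector \(u\) is the only feature that the network extracts, and \(y\) is the common gain of the upper layers. The blocks \(M_l\) are arbitrary and carry no signal. Let \(\cC\) denote the set of chains.

On a chain, \(A_l=y^{l-1}p_lu^\top\), \(b_l=y^{L-l}p_l\), and \(w=y^{L-1}u\). Substituting into \eqref{eq:sgd} gives a closed system.

\begin{proposition}[Chain dynamics]
\label{prop:chain}
For every \(g\in\R^d\), the step \eqref{eq:sgd} maps a chain to a chain with the same \(p_l\) and \(M_l\), and
\begin{equation}
u^+=u-\eta\,y^{L-1}g,\qquad y^+=y-\eta\,y^{L-2}\,u\cdot g .
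\label{eq:chain-map}
\end{equation}
The imbalance \(\Delta=|u|^2-y^2\) satisfies
\begin{equation}
\Delta^+-\Delta=\eta^2y^{2L-4}\bigl(y^2|g|^2-(u\cdot g)^2\bigr).
\label{eq:imbalance}
\end{equation}
\end{proposition}

\subsection{Noise Enlarges the First Layer}

Gradient flow conserves \(\Delta\). Under SGD it keeps moving after the task is solved. At \(w=v\) we have \(g=-\zeta x\), and the mean of \eqref{eq:imbalance} is
\[
\eta^2\sigma^2y^{2L-4}\bigl(y^2\tr\Sigma-u^\top\Sigma u\bigr).
\]
The first layer receives all \(d\) components of the noise, while the gain receives only the component along \(u\). On \(\cM\), with \(y>0\), the two contributions cancel at
\begin{equation}
y_*=\Bigl(\frac{v^\top\Sigma v}{\tr\Sigma}\Bigr)^{1/(2L)},\qquad
u_*=\frac{v}{y_*^{L-1}},\qquad
\Delta_*=y_*^2\Bigl(\frac{|v|^2\tr\Sigma}{v^\top\Sigma v}-1\Bigr).
\label{eq:star}
\end{equation}
Since \(d\ge2\), we always have \(\Delta_*>0\). For whitened inputs, \(|u_*|=\sqrt d\,y_*\). We write \(\cC_*\) for the set of chains with \((u,y)=(u_*,y_*)\).

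\subsection{History and Related Work}

Gradient flow conserves the matrices \(Q_l=W_lW_l^\top-W_{l+1}^\top W_{l+1}\) \cite{arora,du}. For \(L=2\), identity \eqref{eq:imbalance} is the data-coupled imbalance law of Hofmann \cite{hofmann}, who splits it into a damping term and a term driven by misalignment. The principle that SGD selects the point at which adjacent layers receive equal gradient noise is due to Ziyin and coauthors, who also describe such equilibria for deep linear networks \cite{ziyin1,ziyin2}.

\section{Wide Networks}
\label{sec:wide}

\subsection{The Flattest Solutions}

A general network is far from being a chain. Near \(\cM\), however, label noise moves it down the gradient of the Hessian trace
\[
F(\theta)=\E\,|\nabla_\theta(w\cdot x)|^2=\sum_{l=1}^L\gamma_l,
\qquad
\gamma_l=\alpha_{l-1}\beta_l,\quad \alpha_l=\tr(A_l\Sigma A_l^\top),\quad \beta_l=|b_l|^2 .
\]
In the slow time \(s=\eta^2t\), the limiting motion is
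\begin{equation}
\frac{d\vartheta}{ds}=-\frac{\sigma^2}{4}\grad F(\vartheta),
\label{eq:slow}
\end{equation}
where \(\grad\) is the gradient within \(\cM\).

Put \(q=w^\top\Sigma w\). Cauchy--Schwarz gives \(\alpha_l\beta_l\ge q\), and
\[
\prod_{l=1}^L\gamma_l=\tr\Sigma\,\prod_{l=1}^{L-1}\alpha_l\beta_l .
\]
By the inequality of arithmetic and geometric means, on \(\cM\),
\[
F\ge F_*:=L\bigl(\tr\Sigma\,(v^\top\Sigma v)^{L-1}\bigr)^{1/L}.
\]
The function \(F\) does not control the weights that carry no signal, so its sublevel sets can be unbounded. Its trajectories are bounded nevertheless.

\begin{proposition}[Flattest solutions are chains]
\label{prop:flat}
The minimizers of \(F\) on \(\cM\) are exactly the points of \(\cC_*\). Every trajectory of \eqref{eq:slow} is bounded, and \(F\to F_*\) along it.
\end{proposition}

Appendices~\ref{app:distance} and~\ref{app:flat} contain the proof.

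\subsection{Transverse Contraction}

At a fixed step size, SGD keeps fluctuating around \(\cC_*\). If the fluctuations reached every direction, they would limit how much plasticity can be lost. But \(\cC\) is invariant for every sample, so the noise transverse to \(\cC\) is proportional to the distance from \(\cC\). This distance can therefore keep shrinking after all other quantities have become stationary.

We call the number \(t\) of steps spent on the first task the \emph{age} of the network. An age is \emph{\(S\)-old} if
\[
S\eta^{-2}\le t\le\exp(\eta^{-1/3}).
\]

\begin{proposition}[Aging]
\label{prop:aging}
There are \(c_0,R>0\) with the following property. For every \(\delta>0\) there is \(S\) such that, with overwhelming probability, at all \(S\)-old ages,
\[
\|\theta_t\|\le R,\qquad \dist(\theta_t,\cC_*)\le\delta,\qquad \dist(\theta_t,\cC)\le e^{-c_0\eta^2t}.
\]
\end{proposition}

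This is proved in Appendices~\ref{app:step} and~\ref{app:aging}.

\subsection{History and Related Work}

The drift toward small Hessian trace was identified by Blanc et al.\ \cite{blanc} and Damian et al.\ \cite{damian}. Li, Wang, and Arora \cite{li} derived the limit \eqref{eq:slow} on bounded intervals of slow time. We use their device of projecting the iterates along gradient flow. Gatmiry et al.\ \cite{gatmiry} studied the minimizers of the trace in deep matrix factorization.

Attraction to invariant sets by multiplicative noise was analyzed in diffusion models by Chen et al.\ \cite{chen}. At a finite step size, Hofmann \cite{hofmann} computed the transverse exponent of the balanced diagonal for two scalar factors with label noise. Our proof also writes a transverse quantity as a random product. Proposition~\ref{prop:aging} adds arbitrary depth, width, and covariance, together with a global statement about the initialization.

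\part{Learning the Next Tasks}

\section{A Single New Task}
\label{sec:single}

\subsection{Young Networks}

We first record that there is plasticity to lose. Define the margin
\[
\mu(\theta)=-\lambda_{\min}(Q_1)-2\sum_{l=2}^{L-1}\|Q_l\|_{\op}.
\]
It is positive near every chain with \(M_l=0\) and \(\Delta<0\). Thus it is positive on a nonempty open set in every architecture.

\begin{proposition}[Plasticity under gradient flow]
\label{prop:young}
Let \(\mu=\mu(\theta_0)>0\). Along gradient flow, on any sequence of tasks of any durations, the current excess risk satisfies
\[
\dot\ell\le-2\lambda_{\min}(\Sigma)\,\mu^{L-1}\,\ell .
\]
In particular, the standing assumption holds.
\end{proposition}

The short proof is in Appendix~\ref{app:young}. From such an initialization, SGD learns any given task to fixed accuracy in \(O(1/\eta)\) steps.

\subsection{Blocked Tasks}

Aging replaces a negative imbalance by the positive value \(\Delta_*\). Let \(v'\ne0\) be a new task, and put \(k=\Sigma v'\). On a chain, gradient flow is
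\begin{equation}
\dot u=-y^{L-1}\bar g,\qquad \dot y=-y^{L-2}\,u\cdot\bar g,\qquad \bar g=y^{L-1}\Sigma u-k .
\label{eq:chain-flow}
\end{equation}
For \(L\ge3\), the set \(y=0\) is invariant, so a positive gain stays positive. We call \(v'\) \emph{blocked} if the solution started at \((u_*,y_*)\) satisfies \(\sup_{s\ge0}u(s)\cdot k<0\). In that case \(w\cdot k<0\) at all times, and
\begin{equation}
\ell_{v'}(w)=\ell_{v'}(0)-w\cdot k+\tfrac12w^\top\Sigma w\ge\ell_{v'}(0).
\label{eq:useless}
\end{equation}

Suppose first that \(\Sigma=I\), and put \(r=-u\cdot k/|k|\). Then \eqref{eq:chain-flow} gives
\[
\frac{d}{ds}(r^2-y^2)=2y^{2L-2}\bigl(|u|^2-r^2\bigr)\ge0 .
\]
If \(r>y\) initially, then \(r\) stays bounded away from zero, and the task is blocked.

For general \(\Sigma\), suppose that \(\tr\Sigma>\frac94\|\Sigma\|_{\op}\) and that \(r>\frac32y_*\) initially. As long as \(|u-u_*|\le y_*/2\), we have \(-u\cdot k\ge y_*|k|\). Since \(|\Sigma^{1/2}u_*|=y_*\sqrt{\tr\Sigma}\), we also have \(|\Sigma^{1/2}u|\ge y_*\|\Sigma\|_{\op}^{1/2}\), and hence \(u^\top\Sigma u\ge y_*|\Sigma u|\). Together these give \(u\cdot\bar g\ge y_*|\bar g|\). Therefore
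\[
|\dot u|\le-\frac{y\dot y}{y_*},\qquad |u-u_*|\le\frac{y_*^2-y^2}{2y_*}<\frac{y_*}2 .
\]
The feature never leaves this ball, and again the task is blocked. Inserting \eqref{eq:star} turns both conditions into conditions on angles.

\begin{proposition}[Cones of blocked tasks]
\label{prop:cone}
Let \(L\ge3\). If \(\Sigma=I\), every task with \(\cos\angle(v',v)<-1/\sqrt d\) is blocked. If \(\tr\Sigma>\frac94\|\Sigma\|_{\op}\), every task in the nonempty open cone
\[
\cos\angle(\Sigma v',v)<-\frac32\sqrt{\frac{v^\top\Sigma v}{|v|^2\tr\Sigma}}
\]
is blocked.
\end{proposition}

A correlation of size \(1/\sqrt d\) is typical of two unrelated tasks. For whitened inputs, the fraction of directions in the first cone tends to \(\mathbb P(\mathcal N(0,1)<-1)=0.158\ldots\) as \(d\to\infty\).

\subsection{A Delay Proportional to Age}

An old network is within \(e^{-c_0\eta^2t}\) of a chain, and one step amplifies this discrepancy by at most \(1+C\eta\). The network therefore imitates the chain for order \(\eta t\) steps. At depth two this does no harm, because the second equation in \eqref{eq:chain-flow} lets the gain cross zero.

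\begin{proposition}[Delay on a new task]
\label{prop:delay}
Switch to the task \(v'\) at age \(t\), and let \(\varepsilon>0\).

\emph{Depth at least three.} If \(v'\) is blocked, there are \(c,S>0\) such that, for every \(S\)-old \(t\), with overwhelming probability,
\[
\ell_{v'}(w_{t+n})\ge\ell_{v'}(0)-\varepsilon\qquad\text{for all }0\le n\le c\,\eta t .
\]

\emph{Depth two.} For Lebesgue-almost every \(v'\), there are \(T,S>0\) such that, for every \(S\)-old \(t\), with overwhelming probability,
\[
\ell_{v'}(w_{t+n})\le\varepsilon\qquad\text{at }n=\lfloor T/\eta\rfloor .
\]
\end{proposition}

The two cases are proved in Appendices~\ref{app:delay} and~\ref{app:two}. Compared with a young network that learns in \(O(1/\eta)\) steps, the old deep network is slower by a factor of at least order \(\eta^2t\). Within the admissible range of ages, this factor exceeds every power of \(1/\eta\).

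\subsection{History and Related Work}

Braun et al.\ \cite{braun} showed that balanced two-layer linear networks slow down drastically when a task is reversed. Exact reversals form a null set of tasks, in agreement with the second half of Proposition~\ref{prop:delay}. Ziyin, Li, and Ueda \cite{ziyin1} found that signs freeze in a diffusion model of diagonal networks with scalar input. Linear networks have also been used to explain critical learning periods, through competition between pathways \cite{kleinman}, and the sensitivity of overtrained models to fine-tuning \cite{springer}. Proposition~\ref{prop:young} is a simple convergence certificate of the kind developed by Min, Vidal, and Mallada \cite{min}.

\section{Streams of Random Tasks}
\label{sec:stream}

\subsection{A Random Walk of the Gain}

Let \(\nu\) be a distribution of tasks with a density, bounded support, and mean zero, and suppose that its support contains the origin. The uniform distribution on a centered ball is an example. Starting at age \(t\), present independent tasks \(v_1,\ldots,v_N\sim\nu\), each for \(\lfloor T/\eta\rfloor\) steps. Let \(w^{(j)}\) be the predictor at the end of task \(j\), and put
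\[
\bar\ell_N=\frac1N\sum_{j=1}^N\ell_{v_j}\bigl(w^{(j)}\bigr),\qquad
\ell_{\mathrm{null}}=\E_{v'\sim\nu}\,\ell_{v'}(0).
\]

One might expect favorable tasks to undo the effect of blocked ones. To see why they do not, consider \eqref{eq:chain-flow} with \(L\ge3\) and a small gain. The feature \(u\) is then almost frozen, and its length is at least \(\sqrt{\Delta_*}\). In the coordinate \(X=-\int y^{2-L}\,dy\), one task produces the increment \(-T\,u\cdot\Sigma v'\), up to a small error. This is a centered random walk on a half-line, with \(y=0\) at infinity. Such a walk spends a vanishing fraction of its time near the endpoint, and only there is the output of the network appreciable.

\subsection{The Depth Threshold}

\begin{proposition}[Depth threshold]
\label{prop:stream}
Let \(\varepsilon>0\). Each bound below holds with probability at least \(1-\varepsilon\), for all sufficiently small \(\eta\).

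\emph{Depth at least three.} For every budget \(T\) and every sufficiently large \(N\), there is \(S\) such that, at every \(S\)-old starting age,
\[
|\bar\ell_N-\ell_{\mathrm{null}}|\le\varepsilon .
\]

\emph{Depth two.} For every sufficiently large budget \(T\) and every \(N\), there is \(S\) such that, at every \(S\)-old starting age,
\[
\bar\ell_N\le\varepsilon .
\]

\emph{No aging.} If \(\mu(\theta_0)>0\) and \(t=0\), then at every depth \(\bar\ell_N\le\varepsilon\) for every sufficiently large \(T\) and every \(N\).
\end{proposition}

In the last two statements, the required budget does not depend on \(N\). No condition on \(\Sigma\) is needed beyond \(\Sigma\succ0\). Appendix~\ref{app:stream} contains the proof.

\subsection{History and Related Work}

Joudaki et al.\ \cite{joudaki} proposed to understand loss of plasticity as confinement to invariant manifolds, and left the stability of these manifolds open. The chains are an invariant family for which we can prove both attraction and harm. The experiments of \cite{lew} change the labels at regular intervals from the start. They contain no long phase on one noisy task, so they do not conflict with Proposition~\ref{prop:stream}. Our estimate for the random walk follows Lamperti's method for processes with asymptotically vanishing drift \cite{lamperti}.

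\section{Conclusion}

Fully connected linear networks can lose plasticity on generic tasks, and three layers suffice. Continued training on noisy labels removes all features but one, balances the upper layers, and enlarges the first layer. These changes leave the predictions intact and make the solution as flat as possible. From depth three on, they also make it a poor starting point for further learning.

The analysis has limits. It treats one output, the squared loss, networks without biases, and small step sizes. It covers ages up to \(\exp(\eta^{-1/3})\). The delay is a lower bound, and we do not claim that the loss is permanent. Streams in which every task is short from the outset are covered only for a number of tasks that is fixed as \(\eta\to0\).

\part{Appendix}
\appendix

Appendices~\ref{app:wide}--\ref{app:stream} prove the results of Sections~\ref{sec:wide}--\ref{sec:stream}. The standard facts (T1)--(T4) that they use are stated in Appendix~\ref{app:tools}.

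\section{Derivations for Section~\ref{sec:wide}: Wide Networks}
\label{app:wide}

\subsection{Measuring the Distance to a Chain}
\label{app:distance}

On the open set \(\{w\ne0\}\), define, for \(1\le l\le L\),
\[
\tilde A_l=A_l\Sigma^{1/2},\qquad p_l=b_l/|b_l|,\qquad P_l=I-p_lp_l^\top,\qquad E_l=P_l\tilde A_l .
\]
Since \(\tilde A_l^\top b_l=\Sigma^{1/2}w\),
\begin{equation}
\alpha_l\beta_l=q+\beta_l\|E_l\|^2 .
\label{eq:ab}
\end{equation}
We use two smooth measures of the defect, both of which vanish on chains:
\[
D^2=\sum_{l=1}^{L-1}\|E_l\|^2+\sum_{l=2}^{L-1}(\gamma_l-\gamma_{l+1})^2,
\qquad
U=\sum_{l=2}^L\gamma_l-(L-1)\,q\,\beta_1^{-1/(L-1)} .
\]

Suppose that \(F\le F_0\) and \(q\ge q_0>0\). Then \(\alpha_{l-1}\beta_l\le F_0\) and \(\alpha_l\beta_l\ge q_0\). Induction downward from \(\beta_L=1\) bounds each \(\alpha_l\) above and each \(\beta_l\) below. Induction upward from \(\alpha_0=\tr\Sigma\) gives the opposite bounds. Thus all \(\alpha_l,\beta_l,\gamma_l\) lie in a compact subinterval of \((0,\infty)\) that does not depend on \(\|\theta\|\).

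For numbers in such an interval, the gap between the arithmetic and geometric means is comparable to the sum of squared consecutive differences. We have \(\prod_{l\ge2}\gamma_l=\beta_1^{-1}\prod_{l=1}^{L-1}\alpha_l\beta_l\), so
\[
U=\Bigl[\sum_{l\ge2}\gamma_l-(L-1)\prod_{l\ge2}\gamma_l^{\frac1{L-1}}\Bigr]
+(L-1)\beta_1^{-\frac1{L-1}}\Bigl[\prod_{l=1}^{L-1}(\alpha_l\beta_l)^{\frac1{L-1}}-q\Bigr].
\]
By \eqref{eq:ab}, the second bracket is comparable to \(\sum_l\|E_l\|^2\). The same decomposition applies to \(F\). Hence, with constants independent of \(\|\theta\|\),
\begin{equation}
U\asymp D^2,\qquad\text{and on }\cM,\qquad F-F_*\asymp D^2+(\gamma_1-\gamma_2)^2 .
\label{eq:comparable}
\end{equation}

We next show that, on compact subsets of \(\{w\ne0\}\),
\begin{equation}
\dist(\theta,\cC)^2\le CU(\theta).
\label{eq:error-bound}
\end{equation}
For \(l\ge2\), we have \(W_l^\top p_l=y_lp_{l-1}\) with \(y_l=|b_{l-1}|/|b_l|\). Therefore
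\[
W_1=p_1u^\top+E_1\Sigma^{-1/2},\qquad W_l=y_lp_lp_{l-1}^\top+f_lp_{l-1}^\top+M_l,
\]
where \(u=W_1^\top p_1\), \(f_l=P_lW_lp_{l-1}\), and \(M_l=P_lW_lP_{l-1}\). Multiplying by \(\tilde A_{l-1}\) gives
\[
E_l=f_l\,p_{l-1}^\top\tilde A_{l-1}+M_lE_{l-1},\qquad |p_{l-1}^\top\tilde A_{l-1}|=\sqrt{q/\beta_{l-1}},
\]
so \(|f_l|\le CD\). By \eqref{eq:ab}, \(\gamma_l=q/y_l^2+\beta_l\|E_{l-1}\|^2\), so \(|y_l-y_2|\le CD\). Deleting \(E_1\) and the \(f_l\), and replacing every \(y_l\) by \(y_2\), produces a chain within distance \(CD\). This proves \eqref{eq:error-bound}.

\subsection{Proof of Proposition~\ref{prop:flat}}
\label{app:flat}

By \eqref{eq:comparable} and the preceding construction, a point of \(\cM\) has \(F=F_*\) exactly when it is a chain with \(\gamma_1=\gamma_2\). Choosing the signs of the \(p_l\) so that \(y>0\), this equation is \(y^2\tr\Sigma=u^\top\Sigma u\). It characterizes \(\cC_*\).

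We claim that on \(\cM\cap\{F\le F_0\}\),
\begin{equation}
|\grad F|^2\ge\frac{c\,(F-F_*)}{1+\|\theta\|^2},\qquad
|\grad U|^2\ge\frac{c\,U}{1+\|\theta\|^2}.
\label{eq:pl}
\end{equation}
Let \(\hat w=\Sigma^{1/2}v/\sqrt q\). Since \(\tilde A_l^\top p_l\) is parallel to \(\hat w\), there is an orthogonal decomposition
\[
E_l=r_l\hat w^\top+Z_l,\qquad r_l=E_l\hat w,\qquad Z_l=\tilde A_l(I-\hat w\hat w^\top).
\]
We differentiate \(F\) along two kinds of motion, both tangent to \(\cM\).

\emph{Removing unused features.} Take \(\dot W_1=-Z_1\Sigma^{-1/2}\) and keep the other layers fixed. Then \(w\) and \(b_1,\ldots,b_L\) are fixed, and \(\tilde A_l\) has velocity \(-Z_l\). Thus \(\dot F=-2\sum_{l<L}\beta_{l+1}\|Z_l\|^2\), while the speed is at most \(C\|Z_1\|\). It follows that \(|\grad F|^2\ge c\sum_l\|Z_l\|^2\).

\emph{Changing a hidden basis.} For \(1\le l<L\) and a matrix \(\Gamma\), take \(\dot W_l=\Gamma W_l\) and \(\dot W_{l+1}=-W_{l+1}\Gamma\). Among the partial products, only \(A_l\) and \(b_l\) move, with velocities \(\Gamma A_l\) and \(-\Gamma^\top b_l\). The speed is at most \(\|\Gamma\|_{\op}\|\theta\|\). For \(\Gamma=r_lp_l^\top\), the vector \(b_l\) is fixed and
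\[
\dot F=2\beta_{l+1}\sqrt{q/\beta_l}\,|r_l|^2 .
\]
For \(\Gamma=I\), we get \(\dot F=2(\gamma_{l+1}-\gamma_l)\). Hence \(\|\theta\|\,|\grad F|\ge c\,(|r_l|+|\gamma_l-\gamma_{l+1}|)\).

With \eqref{eq:comparable}, these bounds give the first inequality in \eqref{eq:pl}. On \(\cM\),
\begin{equation}
F=U+\psi(\beta_1),\qquad \psi(\beta)=\beta\tr\Sigma+(L-1)\,q\,\beta^{-1/(L-1)} .
\label{eq:split}
\end{equation}
Every motion above fixes \(\beta_1\), except \(\Gamma=I\) at \(l=1\). Along the others \(\dot U=\dot F\), and they control every term of \(D^2\). This gives the second inequality.

Along \eqref{eq:slow}, \(F\) decreases, and \eqref{eq:pl} yields
\[
\frac{d}{ds}\log\sqrt{1+\|\vartheta\|^2}\le\frac{|\dot\vartheta|}{\sqrt{1+\|\vartheta\|^2}}\le-C\frac{d}{ds}\sqrt{F-F_*}.
\]
The trajectory is therefore bounded. Then \eqref{eq:pl} gives \(F\to F_*\). \hfill\(\square\)

\subsection{One Step of SGD}
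\label{app:step}

Write \(e=w-v\), fix \(R\), and let \(\cK=\{\|\theta\|\le R,\ |e|\le\delta_0\}\). On bounded sets with \(|w|\ge|v|/2\), we have \(\beta_1\ge|w|^2/\|W_1\|^2\ge c\). By \eqref{eq:kernel}, this gives \(|\nabla_\theta\ell_v|^2\ge c\,\ell_v\). So if \(\delta_0\) is small, gradient flow from \(\theta\in\cK\) has length at most \(C|e|\le1\), satisfies \(\int|e(s)|\,ds\le C|e|\), and converges to a point \(\Phi(\theta)\in\cM\). By (T3), \(\Phi\) is smooth near these trajectories.

\begin{lemma}[Projected increments]
\label{lem:step}
Let \(\varphi\) be smooth on \(\cM\), and put \(\tilde\varphi=\varphi\circ\Phi\). For \(\theta\in\cK\) and small \(\eta\),
\begin{align*}
\tilde\varphi(\theta^+)-\tilde\varphi(\theta)&=O\bigl(\eta(|e|+\eta)\bigr),\\
\E\,\tilde\varphi(\theta^+)-\tilde\varphi(\theta)&=-\tfrac14\eta^2\sigma^2\,\langle\grad\varphi,\grad F\rangle(\Phi(\theta))+O\bigl(\eta^2(|e|+\eta)\bigr).
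\end{align*}
For \(\varphi=U\), both \(O\)-terms carry an additional factor \(\tilde U(\theta)\), and \(\tilde U\asymp U\) on \(\cK\).
\end{lemma}

\begin{proof}
Put \(z=J\nabla\tilde\varphi\) and \(H=J\nabla^2\tilde\varphi\,J^\top\). With \(h=\eta g\),
\begin{equation}
\tilde\varphi(\theta-J^\top h)=\tilde\varphi(\theta)-z\cdot h+\tfrac12h^\top Hh+O(|h|^3).
\label{eq:taylor}
\end{equation}
Since \(\tilde\varphi\) is constant along gradient flow, \(z\cdot\Sigma e=0\) identically. As \(\E g=\Sigma e\), the linear term has mean zero.

Expand the identity \(z\cdot\Sigma e=0\) along the line \(\vartheta+sJ^\top a\), where \(\vartheta\in\cM\) and \(a\in\R^d\). There \(e=sKa+O(s^2)\). The first order gives \(z=0\) on \(\cM\), which proves the first estimate. It also shows that \(\nabla\tilde\varphi=\grad\varphi\) on \(\cM\). The second order gives \((\partial z\,J^\top a)\cdot\Sigma Ka=0\), where \(\partial z\) is the Jacobian of \(z\). Averaging over centered \(a\) with covariance \(K^{-1}\) yields \(\tr(\Sigma\,\partial z\,J^\top)=0\). Now
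\[
(\partial z\,J^\top)_{ij}=H_{ij}+\nabla\tilde\varphi\cdot\nabla^2w_i\nabla w_j,
\qquad
\nabla F=2\sum_{i,j}\Sigma_{ij}\nabla^2w_i\nabla w_j .
\]
Hence \(\tr(\Sigma H)=-\frac12\langle\grad\varphi,\grad F\rangle\) on \(\cM\). Since \(\E gg^\top=\sigma^2\Sigma+O(|e|^2)\) and \(H(\theta)=H(\Phi(\theta))+O(|e|)\), the second estimate follows.

For the refinement, call a smooth function \emph{flat} if it vanishes on \(\cC\) together with its gradient. The function \(U\) is flat, because it is nonnegative and vanishes on \(\cC\). Flat functions have two properties.
\begin{enumerate}
\item[(a)] A flat function \(\chi\) satisfies \(|\chi|\le CU\) on compact sets. This follows from Taylor's theorem and \eqref{eq:error-bound}, uniformly over compact smooth families of flat functions.
\item[(b)] If \(\Psi_h\) is a smooth family of maps that send chains to chains, then \(\chi\circ\Psi_h\) and all its derivatives in \(h\) are flat.
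\end{enumerate}
By Proposition~\ref{prop:chain}, property (b) applies to \(\Psi_h(\theta)=\theta-J^\top h\) and to \(\Phi\). In particular \(|J\nabla\chi|\le CU\), so \(|\dot\chi|\le C|e|U\) along gradient flow. Taking \(\chi=U\) shows that \(U\) changes by a bounded factor along the flow, so \(\tilde U\asymp U\). Integrating for a general flat \(\chi\) then gives
\[
|\chi(\theta)-\chi(\Phi(\theta))|\le C|e|\,\tilde U(\theta).
\]
For \(\tilde\varphi=\tilde U\), the entries of \(z\) and \(H\) are flat, as are the third \(h\)-derivatives of the left side of \eqref{eq:taylor}. Every error term above therefore gains the factor \(\tilde U\).
\end{proof}

We also need the sign of the drift of \(U\). Let \(V\) be the orthogonal projection of \(\nabla\beta_1\) onto \(\ker J\). At a chain, \(\nabla\beta_1\) has component \(0\) in the first layer and \(2y^{2L-3}p_lp_{l-1}^\top\) in layer \(l\ge2\). The projection subtracts a vector of the form \(J^\top h\). Hence \(\theta\mapsto\theta+sV(\theta)\) sends chains to chains, and (a) and (b) give
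\[
|\langle\grad U,\grad\beta_1\rangle|=|\nabla U\cdot V|\le CU .
\]
The function \(\psi\) in \eqref{eq:split} is strictly convex with minimum \(F_*\), and \(\psi(\beta_1)\le F\). Thus \(\psi'(\beta_1)\) is small when \(F-F_*\) is small. By \eqref{eq:pl} and \eqref{eq:split}, there are \(c,\bar\delta>0\) such that
\begin{equation}
\langle\grad U,\grad F\rangle\ge cU
\qquad\text{on }\cM\cap\{\|\theta\|\le R+1,\ F\le F_*+\bar\delta\}.
\label{eq:transverse}
\end{equation}

\subsection{Proof of Proposition~\ref{prop:aging}}
\label{app:aging}

\emph{Choice of constants.} Let \(\vartheta(s)\) solve \eqref{eq:slow}, starting from the gradient-flow limit of \(\theta_0\), and let \(R_0\) bound its norm. By Appendix~\ref{app:distance}, some \(R_1\) bounds \(\|W_1\|\) and \(\|W_L\|\) on \(\{F\le F_*+1,\ q\ge\frac12v^\top\Sigma v\}\). Put \(R=1+L(R_0+R_1+2)\). This fixes \(\cK\).

Choose a small \(\delta_1\le\min(\bar\delta,\frac12)\), then \(S_1\ge1\) with \(F(\vartheta(S_1))\le F_*+\delta_1/8\), and then a small \(\delta_2\). By the standing assumption and (T2), at a deterministic time \(t_0=O(1/\eta)\) we have \(\|\theta_{t_0}-\vartheta(0)\|\le\delta_2\) with overwhelming probability. We condition on such a \(\theta_{t_0}\). Let \(\tau\) be the first later exit time from \(\cK\), capped at \(\lceil\exp(\eta^{-1/3})\rceil\). A union bound over this many times preserves overwhelming probability.

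\emph{The residual.} Write \(\ell=\ell_v(w)\). On \(\cK\), one step changes \(\ell\) by a drift of at most \(-2c\eta\ell\), a centered term of size at most \(C\eta\sqrt\ell\), and a remainder \(O(\eta^2)\). For a small constant \(\lambda\), Hoeffding's lemma gives
\[
\E\,e^{\lambda\ell^+/\eta}\le\exp\bigl((1-c\eta)\lambda\ell/\eta+C\eta\bigr).
\]
By Jensen's inequality, \(I_t=\E[e^{\lambda\ell_t/\eta};\,t\le\tau]\) satisfies \(I_{t+1}\le e^{C\eta}I_t^{1-c\eta}\). Markov's inequality now shows that, with overwhelming probability, \(\ell_t\le(1-c\eta)^{t-t_0}\ell_{t_0}+\sqrt\eta\) for all \(t_0\le t\le\tau\). Hence
\begin{equation}
|e_t|\le C\delta_2e^{-c\eta(t-t_0)}+C\eta^{1/4}.
\label{eq:residual}
\end{equation}
This excludes an exit through \(|e|>\delta_0\). From now on we also stop the process if \eqref{eq:residual} fails.

\emph{Reaching the flattest solutions.} Apply Lemma~\ref{lem:step} to the coordinates of \(\vartheta_t=\Phi(\theta_t)\). This sequence is an Euler scheme for \eqref{eq:slow} with step \(\eta^2\), perturbed by errors and by martingale increments. Up to time \(t_1=t_0+\lfloor S_1/\eta^2\rfloor\), \eqref{eq:residual} bounds the sum of the errors by \(O(\eta^{1/4})\). It bounds the sum of the squared increment bounds by \(O(\sqrt\eta)\). By (T1) and Gronwall's inequality, for small \(\delta_2\) and with overwhelming probability, there is no exit up to \(t_1\), and
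\[
F(\vartheta_{t_1})\le F_*+\delta_1/4,\qquad \|\theta_{t_1}\|\le R_0+1 .
\]

\emph{Staying near them.} After \(t_1\), we have \(|e_t|\le C\eta^{1/4}\), so the increments of \(F(\vartheta_t)\) are \(O(\eta^{5/4})\). When \(F(\vartheta_t)-F_*\in[\delta_1/4,\delta_1]\), their conditional mean is at most \(-c\delta_1\eta^2\), by Lemma~\ref{lem:step} and \eqref{eq:pl}. Apply (T1) from each starting time, with \(\lambda\) a small multiple of \(\delta_1/\sqrt\eta\) and \(b=\delta_1/4\). With overwhelming probability, this interval is never crossed upward. Thus \(F(\vartheta_t)\le F_*+\delta_1\) for \(t_1\le t\le\tau\).

\emph{Transverse contraction.} By Lemma~\ref{lem:step} and \eqref{eq:transverse}, as long as the last bound holds,
\[
\tilde U(\theta_{t+1})=(1+\rho_t)\,\tilde U(\theta_t),\qquad |\rho_t|\le C\eta^{5/4},\qquad \E[\rho_t\mid\theta_t]\le-2c_1\eta^2 .
\]
Here \(c_1\) does not depend on \(\delta_1\). If \(\tilde U\) vanishes, it remains zero, and we set \(\rho_t=-2c_1\eta^2\). Use \(1+\rho\le e^\rho\), and apply (T1) with \(\lambda\) a small multiple of \(1/\sqrt\eta\) and \(b=1\). Since \(U\le F-F_*\) on \(\cM\), with overwhelming probability
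\begin{equation}
\tilde U(\theta_t)\le\delta_1\,e^{-c_1\eta^2(t-t_1)},\qquad t_1\le t\le\tau .
\label{eq:decay}
\end{equation}

\emph{No exit through large weights.} For \(2\le l<L\), one step changes \(\|W_l\|^2-\|W_{l+1}\|^2\) by exactly
\[
\eta^2\bigl(\beta_l|A_{l-1}g|^2-\beta_{l+1}|A_lg|^2\bigr).
\]
This expression vanishes on chains, so it is \(O(\eta^2\sqrt U)\) by \eqref{eq:error-bound}. By \eqref{eq:decay}, the total change after \(t_1\) is at most \(C\sqrt{\delta_1}\le1\). For small \(\eta\), we also have \(\|W_1\|,\|W_L\|\le R_1\). Hence
\[
\|W_l\|^2\le R_1^2+L\bigl((R_0+1)^2+1\bigr)
\]
for every \(l\), and \(\|\theta_t\|\le R-1\) for \(t_1\le t\le\tau\). No exit occurs before the cap.

For large \(S\), \eqref{eq:error-bound} and \eqref{eq:decay} give the bound on \(\dist(\theta_t,\cC)\), with \(c_0=c_1/8\). The bound on \(\dist(\theta_t,\cC_*)\) follows for small \(\delta_1\) from Proposition~\ref{prop:flat}, compactness, and \eqref{eq:residual}. \hfill\(\square\)

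\section{Derivations for Section~\ref{sec:single}: A Single New Task}

\subsection{Proof of Proposition~\ref{prop:young}}
\label{app:young}

The matrices \(Q_l\), and hence \(\mu\), are conserved on every task. From their definition,
\[
\|W_2\|_{\op}^2\ge-\lambda_{\min}(Q_1),\qquad \|W_{l+1}\|_{\op}^2\ge\|W_l\|_{\op}^2-\|Q_l\|_{\op}.
\]
Therefore \(\beta_{L-1}/\beta_L=\|W_L\|^2\ge\mu+\sum_{l\ge2}\|Q_l\|_{\op}\). For \(2\le l<L\), the identity \(b_{l+1}\cdot W_{l+1}b_l=\beta_l\) gives
\[
\beta_{l-1}=|W_{l+1}b_l|^2+b_l^\top Q_lb_l\ge\beta_l\Bigl(\frac{\beta_l}{\beta_{l+1}}-\|Q_l\|_{\op}\Bigr).
\]
By downward induction, \(\beta_{l-1}/\beta_l\ge\mu\) for all \(l\ge2\), so \(\beta_1\ge\mu^{L-1}\). Now \eqref{eq:kernel} gives \(|\nabla_\theta\ell|^2\ge2\lambda_{\min}(\Sigma)\mu^{L-1}\ell\). This proves the rate. It also gives \(|\dot\theta|\le-C\,d\sqrt\ell/ds\), so the flow on a fixed task converges. \hfill\(\square\)

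\subsection{Proof of Proposition~\ref{prop:delay} at Depth at Least Three}
\label{app:delay}

Condition on the conclusion of Proposition~\ref{prop:aging} at age \(t\). Choose a chain \(\bar\theta\) within \(2e^{-c_0\eta^2t}\) of \(\theta_t\), with signs fixed so that \(y>0\). Its coordinates \(y=|b_1|^{1/(L-1)}\) and \(u=w/|b_1|\) are continuous functions of \(\bar\theta\). They are as close to \((u_*,y_*)\) as we wish when \(\delta\) is small and \(S\) is large. Run SGD on the new task from \(\theta_t\) and from \(\bar\theta\), with the same samples.

\emph{The chain is trapped forever.} Along the flow \eqref{eq:chain-flow} from \((u_*,y_*)\), we have \(u\cdot k\le-a\) for some \(a>0\). Hence \(\dot y\le-ay^{L-2}\), so \(y\) decreases to zero. Conservation of \(\Delta\) gives \(|u|\le|u_*|\).

Fix a small \(y_1\le\frac12\), and a time \(T_1\) at which the flow has \(y\le y_1/2\). By (T2), with overwhelming probability, the SGD chain has \(y>0\) and \(u\cdot k\le-3a/4\) for the first \(\lfloor T_1/\eta\rfloor\) steps. It ends these steps with \(y\le y_1\) and \(|u|\le|u_*|+1\).

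Restart the clock. Stop when \(y>2y_1\), or when \(u\) has moved by more than \(\min(1,a/(4|k|))\). Before stopping, \(y^+=y(1-\eta y^{L-3}u\cdot g)\) remains positive. Its increment has mean at most \(-\frac a2\eta y^{L-2}\) and size at most \(C\eta y^{L-2}\). Apply (T1) with \(\lambda\) a small multiple of \(1/\eta\) and \(b=y_1\). With overwhelming probability, up to and including the stopping time,
\[
y^{[n]}+\frac a4\sum_{j<n}\eta\,\bigl(y^{[j]}\bigr)^{L-2}\le2y_1,
\]
where \(y^{[n]}\) is the gain after \(n\) steps. By \eqref{eq:chain-map}, the total movement of \(u\) is then at most \(Cy_1^2\). For small \(y_1\), the process never stops. The chain thus remains bounded and satisfies \eqref{eq:useless} at every step.

\emph{The network follows the chain.} On a fixed ball, each SGD step is \((1+C\eta)\)-Lipschitz. After \(n\le c_0\eta t/(2C)\) steps, the two runs differ by at most
\[
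2e^{C\eta n-c_0\eta^2t}\le2e^{-c_0S/2}.
\]
For large \(S\), this keeps both runs in the ball, and their risks differ by at most \(\varepsilon\). \hfill\(\square\)

\subsection{Proof of Proposition~\ref{prop:delay} at Depth Two}
\label{app:two}

\begin{lemma}[Almost every task is learned]
\label{lem:two}
Let \(L=2\), and fix an initial state \((u,y)\) with \(|u|^2-y^2>0\). For almost every \(v'\), the flow \eqref{eq:chain-flow} satisfies \(\ell_{v'}\to0\).
\end{lemma}

\begin{proof}
For \(L=2\), \eqref{eq:chain-flow} is the gradient flow of \(\ell_{v'}(yu)\). The risk bounds \(|y||u|\), and \(\Delta\) is conserved. The trajectory is therefore bounded, and it converges to a critical point by (T4). At a critical point, either the risk is zero, or \(y=0\) and \(u\cdot k=0\). Call \(v'\ne0\) \emph{bad} in the second case. Equivalently,
\[
G:=\ell_{v'}(yu)-\ell_{v'}(0)=\tfrac12y^2u^\top\Sigma u-y\,u\cdot k
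\]
stays nonnegative along the trajectory. The bad set is thus closed in \(\R^d\setminus\{0\}\).

Adjoin \(v'\) to the system as a constant variable, and put \(\xi=u\cdot k\). The equilibria \(\mathcal Z=\{y=\xi=0,\ v'\ne0\}\) form an analytic manifold of codimension two. The normal linearization is
\[
\dot\xi=|k|^2y,\qquad \dot y=\xi-(u^\top\Sigma u)\,y .
\]
It has one positive and one negative eigenvalue. By (T4), the local strong stable curves of the equilibria near a given \(z\in\mathcal Z\) sweep out an analytic hypersurface. All its points converge to \(\mathcal Z\).

Conversely, near \(z\) we have \(|\nabla G|^2\ge c(\xi^2+y^2)\ge c'|G|\), where the gradient is in \((u,y)\). A trajectory that starts close enough to \(z\) and keeps \(G\ge0\) therefore has length \(O(\sqrt G)\). It converges exponentially to a nearby point of \(\mathcal Z\), so it lies on the hypersurface.

Now take a bad task, and a time at which its trajectory is close to its limit. The state at that time depends analytically on \(v'\). Hence the bad set is locally the zero set of an analytic function. Since \(\R^d\setminus\{0\}\) is connected, the bad set is either null or the whole set. It is not the whole set. If \(y\ne0\), the task \(v'=yu\) is not bad. If \(y=0\), no task with \(u\cdot\Sigma v'\ne0\) is bad, since \(G\) becomes negative at once.
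\end{proof}

Apply the lemma to \((u_*,y_*)\), and choose \(T\) such that the flow has risk at most \(\varepsilon/2\) at time \(T\). Proposition~\ref{prop:aging} and (T2) complete the proof. \hfill\(\square\)

\section{Derivations for Section~\ref{sec:stream}: Streams of Random Tasks}
\label{app:stream}

For fixed \(N\) and \(T\), Proposition~\ref{prop:aging} and (T2) show that SGD follows \eqref{eq:chain-flow} from \((u_*,y_*)\) to any prescribed accuracy, uniformly over the tasks. It is therefore enough to analyze this flow.

The flow conserves \(\Delta_*\), so \(|w|\ge|y|^L\). Moreover \(d(y^2)/ds=-2w^\top\Sigma(w-v')\), which is negative for large \(|w|\). For large \(Y\), the compact set
\[
\mathcal X=\{|u|^2-y^2=\Delta_*,\ |y|\le Y\}
\]
is thus invariant under every task in the support of \(\nu\). The states at the ends of the tasks form a Markov chain in \(\mathcal X\).

\subsection{Depth at Least Three}

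\emph{A submartingale.} The gain remains positive. Put
\[
X=1+\int_y^Y\xi^{2-L}\,d\xi,\qquad\text{so that}\qquad \dot X=y^{L-1}u^\top\Sigma u-u\cdot\Sigma v' .
\]
Then \(X\to\infty\) exactly when \(y\to0\), and one task changes \(X\) by at most a constant \(B\). Since \(|\dot y|\le Cy\), one task changes \(y\) by a bounded factor, and it changes \(u\) by \(O(y^{L-1})\). Consequently,
\[
X^+-X=-T\,u\cdot\Sigma v'+O(y^{L-1}).
\]
The mean of this increment is \(O(y^{L-1})\). Because \(X\le Cy^{2-L}\), this is \(O(X^{-1-1/(L-2)})\). For small \(y\), the second moment is bounded below, since \(|u|^2\ge\Delta_*\) and \(\nu\) has a nondegenerate covariance.

Let \(f(X)=X-X^{1-1/L}\). On \([1,\infty)\), we have \(1/L\le f'\le1\) and \(f''\asymp X^{-1-1/L}\). Taylor's theorem gives
\[
\E f(X^+)-f(X)\ge cX^{-1-1/L}-CX^{-1-1/(L-2)}\ge0\qquad\text{for }X\ge\Lambda,
\]
where \(\Lambda\) is any sufficiently large level.

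\emph{Long excursions.} Start with \(X\in(\Lambda+1,\Lambda+1+B]\), and let \(\tau\) be the number of tasks until \(X\le\Lambda\). Optional stopping at \(\min(\tau,n)\) gives
\[
f(\Lambda)+\frac1L\le f(\Lambda)+(1+B+Bn)\,\mathbb P(\tau>n).
\]
Thus \(\mathbb P(\tau>n)\ge c/n\) for \(n\ge1\), uniformly in the starting state.

\emph{Starting an excursion.} On the task \(v'=0\), we have \(\dot X\ge c\) as long as \(X\le\Lambda+2\). By continuity and compactness, there are an integer \(n_0\) and a neighborhood of \(0\) with the following property. Any \(n_0\) tasks from this neighborhood take any state with \(X\le\Lambda\) above \(\Lambda+1\). The neighborhood has positive \(\nu\)-measure.

Divide the stream into cycles. A cycle begins at a state with \(X\le\Lambda\). It runs for \(n_0\) tasks, or until the first passage above \(\Lambda+1\) if that comes sooner. It then continues until \(X\le\Lambda\) again. Each cycle contains at most \(n_0\) visits to \(\{X\le\Lambda\}\). Given the past, its length exceeds \(n\) with probability at least \(c/n\). The cycle lengths therefore dominate independent copies of a variable with infinite mean. By the law of large numbers, the visits to \(\{X\le\Lambda\}\) have density zero almost surely.

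Since \(\Lambda\) can be arbitrarily large, \(\frac1N\sum_j|w^{(j)}|\to0\). Hence \(\bar\ell_N\to\ell_{\mathrm{null}}\) almost surely for the flow. This proves the first statement of Proposition~\ref{prop:stream}.

\subsection{Depth Two and Young Networks}

Let \(L=2\). For a state in \(\mathcal X\), consider the expected risk after following a task \(v'\sim\nu\) for time \(T\). This quantity is continuous in the state and nonincreasing in \(T\). It tends to zero by Lemma~\ref{lem:two}, because \(\nu\) has a density. By Dini's theorem, for large \(T\) it is at most \(\varepsilon^2/4\) on all of \(\mathcal X\). For the flow and every \(N\), Markov's inequality then gives \(\bar\ell_N\le\varepsilon/2\) with probability at least \(1-\varepsilon/2\). This proves the second statement.

For the third, use the full gradient flow from \(\theta_0\). The tasks are bounded, so a task that ends with risk at most \(1\) leaves the next one with initial risk at most \(C\). By Proposition~\ref{prop:young} and induction, for large \(T\) every task ends with risk at most \(Ce^{-cT}\le\min(1,\varepsilon/2)\). Now apply (T2). \hfill\(\square\)

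\section{A Toolbox of Standard Facts}
\label{app:tools}

\paragraph{(T1) Concentration.}
Let \(\xi_t\) be martingale differences with \(|\xi_t|\le B_t\), where \(B_t\) is predictable. For \(\lambda,b>0\), with probability at least \(1-e^{-\lambda b}\),
\[
\sum_{t<n}\xi_t\le b+\frac\lambda2\sum_{t<n}B_t^2\qquad\text{for all }n .
\]
This combines Hoeffding's lemma with Ville's inequality \cite{howard}.

\paragraph{(T2) Tracking over a finite time.}
Fix a time horizon, a tolerance, and bounded sets of initial states and tasks. Suppose that SGD and gradient flow start close enough to each other. Then, for small \(\eta\), they stay within the tolerance up to the horizon with probability at least \(1-e^{-c/\eta}\), where step \(n\) corresponds to time \(\eta n\). Indeed, SGD is an Euler scheme perturbed by martingale differences of size \(O(\eta)\). Their partial sums are controlled by (T1), and Gronwall's inequality finishes the argument. The same holds across a fixed number of task changes.

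\paragraph{(T3) The limit map.}
Let a smooth vector field have a smooth manifold of equilibria whose normal eigenvalues all have negative real part. Then the set of points converging to this manifold is open, and the map sending a point to its limit is smooth \cite{fenichel,falconer}.

\paragraph{(T4) Analytic flows.}
A bounded trajectory of an analytic gradient flow converges to a critical point, by the theorem of {\L}ojasiewicz \cite{absil}. At an equilibrium of an analytic vector field, the nearby points whose orbits stay nearby and converge to it exponentially form the local strong stable manifold. This manifold is analytic and tangent to the stable eigenspace. It depends analytically on parameters as long as the stable spectrum stays separated from the rest \cite{cabre}.

\end{document}
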